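\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,cite,enumitem}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}[definition]{Algorithm}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\spr}[1]{\left\langle #1\right\rangle}
\newcommand{\kl}[1]{\left(#1\right)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lt}{{\ell^2}}
\newcommand{\lo}{{\ell^1}}
\newcommand{\yd}{y^\delta}
\newcommand{\xD}{x^\dagger}
\newcommand{\T}{\mathcal{T}}
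\newcommand{\one}{\mathbf{1}}
\newcommand{\tol}{\mathrm{tol}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spann}{span}

\title{On the number of Newton-type steps needed to minimize a Tikhonov functional with $\ell^1$-penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smoothed signed-square transformation makes Tikhonov functionals with an $\lo$ penalty accessible to second-order methods. We ask how many steps such a method needs. By adapting the smoothing separately in each component, we obtain a Newton-type method which converges globally and linearly in function value for every bounded linear operator on $\lt$. Each step solves one finite linear system. Up to logarithmic factors, the number of steps is at most the number $s$ of coefficients which are active or nearly active at the minimizer. The bound involves neither a dimension nor a condition number, and the regularization parameter enters only through a logarithm. For injective operators and an a-priori parameter choice, the known error bound of $\lo$-regularization is reached in a number of steps which is nearly linear in the number of coefficients needed to represent the solution at the noise level. We also show that every deterministic method based on diagonally weighted linear systems needs a number of solves of order $s$ in the worst case, and that iterative thresholding and related first-order methods can need polynomially many steps even if $s=1$.
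\end{abstract}

\section{Introduction}

This paper deals with the stable solution of a linear equation
\begin{equation}\label{eq_Axy}
	Ax=y
\end{equation}
with a bounded operator $A:\lt\to\lt$, from data $\yd\neq0$ with $\norm{y-\yd}_2\le\delta$. If the solution is expected to have few significant coefficients, the standard approach is to minimize
\begin{equation}\label{eq_T}
	\T(x):=\norm{Ax-\yd}_2^2+\alpha\norm{x}_1\,,\qquad\alpha>0\,.
\end{equation}
The substitution $x_k=z_k\abs{z_k}$ turns the penalty into a squared $\lt$-norm \cite{Zarzer,RamlauZarzer}. Hinterer, Hubmer and Ramlau \cite{HHR} smoothed this substitution, so that Newton's method can be applied. In their tomography experiments, second-order methods needed far fewer iterations than thresholding algorithms and remained usable at very small noise levels. The convergence statement for Newton's method in \cite{HHR} is local, however, and gives no bound on the number of steps. This raises the question whether a second-order method can have an iteration count which is governed by the sparsity of the solution, and not by the ill-posedness of \eqref{eq_Axy} or by the size of a discretization.

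We show that this is possible. Let $x^*$ minimize $\T$, and set
\begin{equation}\label{eq_qstar}
	q^*:=\tfrac2\alpha A^*(\yd-Ax^*)\,,\qquad \kappa:=\norm{A}\norm{\yd}_2/\alpha\,.
\end{equation}
On the support of $x^*$ one has $\abs{q_k^*}=1$. Let $s\ge1$ bound the number of indices with $\abs{q_k^*}>1/2$, which is always finite. Starting from zero, our method finds $\hat x$ with $\T(\hat x)\le\T(x^*)+\tol\norm{\yd}_2^2$ in
\begin{equation}\label{eq_count}
	O\kl{sL\log\frac{sL}{\tol}}\quad\text{steps}\,,\qquad L=\log\kl{4s(1+\kappa)}\,.
\end{equation}
The implied constant is absolute, and nothing beyond boundedness is assumed about $A$. The factor $s$ cannot be improved by any deterministic method which accesses $A$ through products and diagonally weighted linear systems. We stress that \eqref{eq_count} counts linear systems and not arithmetic operations. The systems are finite, but they may have many more than $s$ unknowns.

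Section~\ref{sect_reg} collects the facts on sparsity regularization that we need, and Section~\ref{sect_known} discusses earlier complexity results. The method and the main theorem are presented in Section~\ref{sect_method}. In Section~\ref{sect_counts} we derive \eqref{eq_count} and an error estimate for noisy data. Section~\ref{sect_lower} contains two lower bounds, and Section~\ref{sect_concl} concludes the paper.

\section{Sparsity Regularization}\label{sect_reg}

In this section, we introduce the property of $\T$ on which our analysis rests and give three situations in which it holds. We write $x_S$ for the sequence which equals $x$ on $S\subset\N$ and vanishes elsewhere, $\one_S$ for the indicator of $S$, and $e_k$ for the unit sequences. The letter $C$ denotes absolute constants.

The functional $\T$ has a minimizer \cite{DDD}. An element $x^*$ is a minimizer if and only if $q^*$ from \eqref{eq_qstar} satisfies $\abs{q_k^*}\le1$ and $q_k^*x_k^*=\abs{x_k^*}$ for all $k$. Expanding the square then gives
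\begin{equation}\label{eq_expand}
	\T(x)-\T(x^*)=\norm{A(x-x^*)}_2^2+\alpha\sum_k\kl{\abs{x_k}-q_k^*x_k}\,.
\end{equation}
In particular, $q^*$ is the same for all minimizers. For $0<\beta\le1/2$ we define the set of \emph{nearly active} indices
\begin{equation*}
	S_\beta:=\{k\in\N:\abs{q_k^*}>1-\beta\}\,.
\end{equation*}
It contains the support of $x^*$, and it is finite because $q^*\in\lt$.

Error estimates for $\lo$-regularization are commonly derived from an inequality
\begin{equation}\label{eq_nsp}
	\norm{h_{S_0}}_1\le\tfrac12\norm{h_{S_0^c}}_1+\gamma\norm{Ah}_2\qquad\text{for all }h\in\lo\,,
\end{equation}
with a finite set $S_0$ and $\gamma>0$. For a solution $\xD\in\lo$ of \eqref{eq_Axy} and a suitable $\alpha$, it leads to
\begin{equation}\label{eq_known_rate}
	\norm{x^*-\xD}_1\le C\kl{\|\xD_{S_0^c}\|_1+\gamma\delta}\,,
\end{equation}
see \cite{BFH,FlemmingGerth}. As observed in \cite{FlemmingGerth}, an injective $A$ satisfies \eqref{eq_nsp} for every finite $S_0$ with some $\gamma$. Indeed, the range of $A^*$ is then dense, so each of the finitely many sign patterns on $S_0$ is within $1/3$ of some $A^*p$ in the maximum norm. This gives $\norm{h_{S_0}}_1\le\frac13\norm{h}_1+\norm{p}_2\norm{Ah}_2$, and hence \eqref{eq_nsp}. The constant $\gamma$ reflects the ill-posedness and can be very large.

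We treat minimization and regularization together by means of the following

\begin{definition}\label{def_adm}
Let $0<\beta\le1/2$ and $\Delta\ge0$. A pair $(S,v)$ of a finite set $S$ and a sequence $v$ supported in $S$ is called \emph{$(\beta,\Delta)$-admissible} if
\begin{equation*}
	\T(x)\ge\T(v)+\alpha\kl{\beta\norm{x_{S^c}}_1-\Delta}\qquad\text{for all }x\in\lo\,.
\end{equation*}
\end{definition}

No growth of $\T$ is required in the components belonging to $S$.

\begin{lemma}\label{lem_adm}
Let $x^*$ be a minimizer of $\T$ and let $0<\beta\le1/2$.
\begin{enumerate}[label=(\roman*)]
\item The pair $(S_\beta,x^*)$ is $(\beta,0)$-admissible.
\item If $S$ is the support of $x^*$, then $(S,x^*)$ is $(\beta,\beta\T(x^*)/\alpha)$-admissible.
\item Let $\xD\in\lo$ solve \eqref{eq_Axy}, let \eqref{eq_nsp} hold, and let $\alpha=\delta/\gamma$. Let $S\supset S_0$ be finite with $\|A\xD_{S^c}\|_2\le\delta$. Put $v:=\xD_S$ and $\Delta:=2\|\xD_{S_0^c}\|_1+13\gamma\delta$. Then
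\begin{equation}\label{eq_growth}
	\T(v+h)\ge\T(v)+\tfrac12\norm{Ah}_2^2+\alpha\kl{\tfrac12\norm{h_{S_0^c}}_1-\Delta}\qquad\text{for all }h\in\lo\,.
\end{equation}
In particular, $(S,v)$ is $(1/2,\Delta)$-admissible.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from \eqref{eq_expand}, and part (ii) from $\T(x)\ge(1-\beta)\T(x^*)+\beta\alpha\norm{x}_1$. In part (iii) we have $\norm{Av-\yd}_2\le2\delta$. Together with \eqref{eq_nsp}, this gives
\begin{align*}
	\norm{A(v+h)-\yd}_2^2-\norm{Av-\yd}_2^2&\ge\norm{Ah}_2^2-4\delta\norm{Ah}_2\,,\\
	\norm{v+h}_1-\norm{v}_1&\ge\tfrac12\norm{h_{S_0^c}}_1-\gamma\norm{Ah}_2-2\|\xD_{S_0^c}\|_1\,.
\end{align*}
Since $\alpha\gamma=\delta$ and $5\delta\norm{Ah}_2\le\frac12\norm{Ah}_2^2+13\alpha\gamma\delta$, we obtain \eqref{eq_growth}.
\end{proof}

\section{Known complexity results}\label{sect_known}

In this section, we recall what is known about the number of steps needed for \eqref{eq_T} and closely related problems.

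Iterative soft thresholding (ISTA) \cite{DDD} converges linearly if $A$ is injective on finitely supported sequences \cite{BrediesLorenz}, at a rate which depends on the singular values of certain submatrices. Its accelerated version FISTA \cite{BeckTeboulle} has an error in function value of order $\norm{A}^2\norm{x^*}_2^2/i^2$ after $i$ steps. Continuation in $\alpha$ gives logarithmic iteration counts under restricted eigenvalue conditions \cite{XiaoZhang}. Semismooth Newton methods converge locally superlinearly \cite{GriesseLorenz}, and globally convergent Newton methods are available, see \cite{HansRaasch} and more recently \cite{NghiaVoVu}.

Bounds which do not depend polynomially on the conditioning are known in finite dimension $n$. Interior point methods need about $\sqrt n$ steps per digit of accuracy \cite{NesterovNemirovskii}. Up to logarithms, this improves to the square root of the rank for linear programs \cite{LeeSidford}, and to $n^{1/3}$ for nonnegative quadratic programs with an M-matrix \cite{Vladu}. For $\lo$-minimization under linear constraints, a reweighted least squares method reaches a fixed relative accuracy in about $n^{1/3}$ steps \cite{EneVladu}. Under a null space property, another one converges globally with a factor $1-c/n$ \cite{KMS}. These bounds grow with the dimension or the rank, and so do not carry over to $\lt$.

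Bounds in terms of the sparsity are known for special operators. The homotopy method needs one step per nonzero coefficient for sufficiently incoherent matrices \cite{DonohoTsaig}, although its path can have exponentially many pieces in general \cite{MairalYu}. For M-matrices, the support can be built up monotonically \cite{MWP}. We are not aware of a bound like \eqref{eq_count} for general operators.

Our analysis uses three known ideas. From Clarkson's algorithm \cite{Clarkson} we take the argument that, if the weights of violated constraints grow geometrically, then a small unknown set of constraints can be violated only a few times. From \cite{CKMST,EneVladu} we take the idea of charging weight increases to a change of energy. Large coefficients are handled by damped Newton steps for a shifted logarithmic barrier, in the spirit of \cite{NesterovNemirovskii,Polyak}. The point of our method is that it never has to restore dual feasibility in all components, which is where interior point methods pay for the dimension.

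\section{Adaptive Transformation Approach}\label{sect_method}

In this section, we define the method and prove the main theorem. We use the transformation functions of \cite{HHR},
\begin{equation*}
	\eta_\eps(z):=\begin{cases}\frac{1}{3\eps}z^3+\eps z\,,&\abs z\le\eps\,,\\ \sgn(z)\kl{z^2+\frac13\eps^2}\,,&\abs z>\eps\,,\end{cases}
\end{equation*}
together with $\eta_0(z):=z\abs z$. Each of them is a bijection of $\R$. The smoothed penalty, written in the original variable, has the properties listed in the following

\begin{lemma}\label{lem_W}
For $x\in\R$ and $t=\eps^2\ge0$ let $z:=\eta_\eps^{-1}(x)$ and $W(x,t):=z^2+t$. Then $W$ is $1$-Lipschitz in each argument, and $\max\{\abs x,t\}\le W\le\abs x+t$. Where $W>0$, it is twice continuously differentiable in $x$, and
\begin{equation*}
	0\le W_{xx}\le2t/W^2\,,\qquad W-xW_x\le t\,,\qquad W\le\eta_\eps'(z)^2\le4W\,.
\end{equation*}
\end{lemma}
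\begin{proof}
For $t=0$ we have $W=\abs x$, so let $t>0$. If $\abs z\ge\eps$, then $W=\abs x+\frac23t$ and $\eta_\eps'(z)=2\abs z$. If $\abs z\le\eps$, then
\begin{equation*}
	\eta_\eps'(z)=W/\eps\,,\qquad W_x=2z\eps/W\,,\qquad W_{xx}=2t(t-z^2)/W^3\,.
\end{equation*}
This gives $\abs{W_x}\le1$ and the bounds on $W_{xx}$ and $\eta_\eps'$. It also shows that both $W-\abs x$ and $W-xW_x$ decrease from $t$ to $\frac23t$ as $\abs x$ grows. Finally, $W$ is positively homogeneous of degree one, so $tW_t=W-xW_x$ and hence $0\le W_t\le1$.
\end{proof}

We modify the approach of \cite{HHR} in three ways. Every component gets its own smoothing parameter $\eps_k$, which grows with the steps taken in that component. The step is carried out in the original variable, so that the linearization of the residual is exact. Finally, for parameters $\tau>0$ and $b:=\beta/2\le1/4$, the penalty is composed with
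\begin{equation*}
	\psi_\tau(w):=w-b\tau\log(1+w/\tau)\,,\qquad w\ge0\,.
\end{equation*}
This function is convex, increasing and $1$-Lipschitz, and $\psi_\tau(w)\ge w/2$. The transformed functional thus becomes
\begin{equation}\label{eq_J}
	z\mapsto\norm{A\kl{\eta_{\eps_k}(z_k)}_{k\in\N}-\yd}_2^2+\alpha\sum_k\psi_\tau(z_k^2+\eps_k^2)\,.
\end{equation}

\begin{algorithm}\label{alg}
Choose $0<\beta\le1/2$ and $m,J\in\N$. Set $x:=0$ and $\tau_0:=\norm{\yd}_2^2/\alpha$. In stage $j=0,\dots,J-1$, set $\tau:=2^{-j}\tau_0$ and $\eps_k:=0$ for all $k$, and repeat the following step $m$ times.
\begin{enumerate}
\item Set $z_k:=\eta_{\eps_k}^{-1}(x_k)$, $w_k:=z_k^2+\eps_k^2$, $\sigma_k:=\tau/(w_k+\tau)$ and $G_k:=\eta_{\eps_k}'(z_k)$. With $G:=\diag(G_k)$ and $\Sigma:=\diag(\sigma_k)$, solve
\begin{equation}\label{eq_newton}
	\kl{GA^*AG+\alpha\Sigma}h=GA^*(\yd-Ax)-\alpha(I-b\Sigma)z\,.
\end{equation}
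\item Compute $d:=Gh$, $q:=\frac2\alpha A^*(\yd-A(x+d))$, $V:=\{k:\abs{q_k}>1/2\}$ and
\begin{equation*}
	D:=\tfrac1\alpha\norm{Ad}_2^2+\sum_k\sigma_kh_k^2\,,\qquad\lambda:=\tfrac1{40}\sqrt{\tau/\max\{\tau,D\}}\,.
\end{equation*}
\item Update
\begin{equation}\label{eq_update}
	x\leftarrow x+\lambda d\,,\qquad\eps_k^2\leftarrow\min\Big\{\tau,\ \eps_k^2+\frac{\lambda}{16}\sigma_kh_k^2+\frac{\tau}{m\abs V}\one_V(k)\Big\}\,,
\end{equation}
where the last term is omitted if $V$ is empty.
\end{enumerate}
Among $0$ and the final iterates of the stages, return an element $\hat x$ with the least value of $\T$.
\end{algorithm}

The set $V$ is finite since $q\in\lt$, and $h_k=0$ whenever $w_k=0$. Hence $x$ and $(\eps_k)$ remain finitely supported, and \eqref{eq_newton} is a finite positive definite system. Up to a factor $2$, it is the Newton system for \eqref{eq_J} with the possibly indefinite diagonal part of the Hessian replaced by $\alpha\Sigma$. For $w_k\ll\tau$ this is the Gauss--Newton choice. For $w_k\gg\tau$ the diagonal term nearly vanishes, as it does in the exact Hessian at a minimizer.

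For the analysis, we write $t_k:=\eps_k^2$ and
\begin{align*}
	R(x)&:=\tfrac1\alpha\norm{Ax-\yd}_2^2\,,& f(x)&:=R(x)+\norm x_1=\T(x)/\alpha\,,\\
	E(x,t)&:=R(x)+\sum_k\psi_\tau(W(x_k,t_k))\,,& f_\tau(x)&:=E(x,0)\,.
\end{align*}
Then $0\le f_\tau(x)\le E(x,t)$ and $f_\tau(0)=\tau_0$. Within a stage, each $t_k$ is nondecreasing and at most $\tau$. Let $g_k:=(1-b\sigma_k)W_x(x_k,t_k)$ be the derivative of the $k$-th penalty term, with $g_k:=0$ if $w_k=0$. Since $W_x=2z_k/G_k$ for $w_k>0$, the system \eqref{eq_newton} says that
\begin{equation}\label{eq_comp}
	2\sigma_kh_k=G_k(q_k-g_k)\,,\qquad\text{where}\quad\abs{g_k}\le1-b\sigma_k\,.
\end{equation}
Lemma~\ref{lem_W} and the definition of $\sigma_k$ then give
\begin{equation}\label{eq_basic}
	\frac{w_k(q_k-g_k)^2}{4\sigma_k}\le\sigma_kh_k^2\,,\qquad d_k^2\le4w_kh_k^2\,,\qquad\tfrac12\min\{w_k,\tau\}\le\sigma_kw_k\le\min\{w_k,\tau\}\,.
\end{equation}

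We first show that the descent in each step pays for the additional smoothing.

\begin{lemma}\label{lem_descent}
If one step leads from $(x,t)$ to $(x^+,t^+)$, then
\begin{equation*}
	\norm{t^+-t}_1\le\tfrac1{16}\lambda D+\tau/m\,,\qquad E(x^+,t^+)\le E(x,t)-\tfrac{15}{16}\lambda D+\tau/m\,.
\end{equation*}
\end{lemma}
\begin{proof}
The first bound is immediate from \eqref{eq_update}. Fix $k$ with $w_k>0$, drop the index, and put $p:=\psi_\tau(W(\cdot,t))$. We claim that
\begin{equation}\label{eq_taylor}
	p(x+a)\le p(x)+ga+10\,\sigma a^2/w\qquad\text{if }\abs a\le\tfrac12\max\{w,\tau\}\,.
\end{equation}
Since $t\le\min\{w,\tau\}\le2\sigma w$, Lemma~\ref{lem_W} gives
\begin{equation*}
	p''(x)\le\psi_\tau''(w)+\frac{2t}{w^2}\le\frac{5\sigma}{w}=\frac{5\tau}{w(w+\tau)}\,.
\end{equation*}
If $\abs a\le w/2$, then $W\ge w/2$ between $x$ and $x+a$. Thus $p''\le20\sigma/w$ there, and \eqref{eq_taylor} follows. Otherwise $w<\tau$, so $\sigma>1/2$. As $p$ is $1$-Lipschitz, the remainder is then at most $2\abs a\le4a^2/w\le8\sigma a^2/w$. This proves the claim.

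By \eqref{eq_basic} we have $d_k^2\le4w_kD/\sigma_k\le8D\max\{w_k,\tau\}^2/\tau$, so \eqref{eq_taylor} applies with $a=\lambda d_k$. Moreover, $\nabla R(x)=-q-\frac2\alpha A^*Ad$, and \eqref{eq_comp} gives $\spr{\nabla R(x)+g,d}=-2D$. Therefore
\begin{equation*}
	E(x^+,t)\le E(x,t)-2\lambda D+\lambda^2\Big(\tfrac1\alpha\norm{Ad}_2^2+40\sum_k\sigma_kh_k^2\Big)\le E(x,t)-\lambda D\,.
\end{equation*}
Replacing $t$ by $t^+$ increases $E$ by at most $\norm{t^+-t}_1$.
\end{proof}

We say that an index $k$ is \emph{violated} in a step if $\abs{q_k}>1-b\sigma_k/2$. For a comparison with sparse vectors, only violations on their support matter, as we see in

\begin{lemma}\label{lem_gap}
Let $S$ be finite and suppose that no index in $S$ is violated in a given step. Then every $u$ supported in $S$ satisfies
\begin{equation*}
	E(x,t)-f_\tau(u)\le D+\abs S\tau+\norm t_1+2\Big(D\sum_k\sigma_kw_k\Big)^{1/2}\,.
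\end{equation*}
\end{lemma}
\begin{proof}
Expanding $R$ around $x+d$, where its gradient is $-q$, we get $R(x)-R(u)\le\spr{q,u-x}+D$. Hence
\begin{equation}\label{eq_split}
	E(x,t)-f_\tau(u)\le D+\sum_k\big(\psi_\tau(w_k)-q_kx_k\big)+\sum_{k\in S}\big(q_ku_k-\psi_\tau(\abs{u_k})\big)\,.
\end{equation}
By Lemma~\ref{lem_W}, we have $g_kx_k\ge\psi_\tau'(w_k)w_k-t_k$. It follows that
\begin{equation*}
	\psi_\tau(w_k)-q_kx_k\le c_k+t_k+\abs{q_k-g_k}w_k\,,\qquad c_k:=b\sigma_kw_k-b\tau\log(1+w_k/\tau)\le0\,.
\end{equation*}
For $k\in S$ let $r:=(\abs{u_k}+\tau)/(w_k+\tau)$, so that $\sigma_k\abs{u_k}=\tau r-\sigma_k\tau$. Since $k$ is not violated and $\log r\le r/2$,
\begin{equation*}
\begin{split}
	c_k+q_ku_k-\psi_\tau(\abs{u_k})&\le b\sigma_kw_k+b\tau\log r-\tfrac b2\sigma_k\abs{u_k}\\
	&=b\tau\kl{\log r-r/2}+b\sigma_k\kl{w_k+\tau/2}\le b\tau\,.
\end{split}
\end{equation*}
Finally, \eqref{eq_basic} and the Cauchy--Schwarz inequality show that $\sum_k\abs{q_k-g_k}w_k$ is at most $2(D\sum_k\sigma_kw_k)^{1/2}$. Inserting these bounds into \eqref{eq_split} proves the assertion.
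\end{proof}

For the rest of this section, let $(S,v)$ be $(\beta,\Delta)$-admissible, let $s\ge\max\{\abs S,1\}$, and set
\begin{equation}\label{eq_L}
	L:=\log\kl{2s(1+\kappa)/\beta}>1\,.
\end{equation}
We measure progress by the two gaps
\begin{equation*}
	\Gamma(x):=f(x)-f(v)+\Delta\ge\beta\norm{x_{S^c}}_1\,,\qquad\Gamma_\tau(x):=f_\tau(x)-\inf f_\tau\,.
\end{equation*}
They are related as follows.

\begin{lemma}\label{lem_barrier}
Let $\tau>0$.
\begin{enumerate}[label=(\roman*)]
\item For all $x\in\lo$ we have $\Gamma(x)\le4\Gamma_\tau(x)+2\Delta+s\tau$.
\item For all $x\in\lo$ we have $\Gamma_{\tau/2}(x)\le\frac52\Gamma_\tau(x)+\Delta+s\tau$.
\item There is a $u$ supported in $S$ with $\Gamma_\tau(u)\le4sL\tau+2\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $f_\tau=f-b\tau B_\tau$ with $B_\tau(x):=\sum_k\log(1+\abs{x_k}/\tau)$. The $k$-th term of $B_\tau-B_{2\tau}$ lies between $0$ and $\min\{1,\abs{x_k}/(2\tau)\}$. Since $b=\beta/2\le1/4$, this gives
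\begin{equation}\label{eq_B1}
	0\le b\tau\kl{B_\tau(x)-B_{2\tau}(x)}\le\tfrac14s\tau+\tfrac14\Gamma(x)\,.
\end{equation}
As $R$ is convex and $\psi_\tau$ is increasing, we also have, for $0\le\theta\le1$,
\begin{equation}\label{eq_B2}
	f_\tau\kl{(1-\theta)v+\theta x}\le(1-\theta)f(v)+\theta f(x)-b\tau B_\tau(\theta x)\,.
\end{equation}

(i) Take $\theta=1/2$ and note that $B_\tau(x/2)=B_{2\tau}(x)$. Then
\begin{equation*}
	\Gamma_\tau(x)\ge f_\tau(x)-f_\tau\kl{\tfrac12(v+x)}\ge\tfrac12\kl{\Gamma(x)-\Delta}-\tfrac14s\tau-\tfrac14\Gamma(x)\,.
\end{equation*}

(ii) We have $f_{\tau/2}=\frac12f_\tau+\frac12f-\frac12b\tau(B_{\tau/2}-B_\tau)$. By \eqref{eq_B1} with $\tau/2$ in place of $\tau$,
\begin{equation*}
	-\tfrac18s\tau\le f_{\tau/2}-\tfrac12f_\tau-\tfrac12\kl{f(v)-\Delta}\le\tfrac12\Gamma\qquad\text{on }\lo\,.
\end{equation*}
Hence $\Gamma_{\tau/2}\le\frac12\Gamma_\tau+\frac12\Gamma+\frac18s\tau$, and we apply (i).

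(iii) Choose $x$ with $\Gamma_\tau(x)\le s\tau$ and $f_\tau(x)\le f_\tau(0)$. Then $\Gamma(x)\le5s\tau+2\Delta$ by (i). Moreover, $\norm{Ax-\yd}_2\le\norm{\yd}_2$ and $\norm x_1\le2\tau_0$. It follows that
\begin{equation*}
	f(x_S)-f(x)\le\tfrac1\alpha\kl{2\norm{\yd}_2\norm A\norm{x_{S^c}}_1+\norm A^2\norm{x_{S^c}}_1^2}\le2\kappa(1+\kappa)\Gamma(x)/\beta\,.
\end{equation*}
With $\theta:=\beta/(2(1+\kappa)^2)$ we thus have $\theta\,\Gamma(x_S)\le\Gamma(x)$ and $\log(1/\theta)\le2L$. Let $u:=(1-\theta)v+\theta x_S$. By \eqref{eq_B2} and $\Gamma(v)=\Delta$,
\begin{equation*}
\begin{split}
	f_\tau(u)&\le f(x)+\Delta-b\tau B_\tau(\theta x_S)\\
	&\le f_\tau(x)+\Delta+bs\tau\log(1/\theta)+b\norm{x_{S^c}}_1\le f_\tau(x)+\Delta+\tfrac12sL\tau+\tfrac12\Gamma(x)\,.
\end{split}
\end{equation*}
The bounds on $\Gamma_\tau(x)$ and $\Gamma(x)$ now give the claim.
\end{proof}

Next, we show that one stage reduces the gap by a fixed factor.

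\begin{proposition}\label{prop_stage}
There is an absolute constant $C_0$ with the following property. Let $M:=3600\,sL$ and $m\ge C_0\beta^{-2}sL$. If a stage with $sL\tau\ge\Delta$ starts from $x^0$ with $\Gamma_\tau(x^0)\le M\tau$, then its final iterate satisfies $\Gamma_\tau(x^m)\le M\tau/10$.
\end{proposition}
\begin{proof}
Denote the states of the stage by $(x^i,t^i)$ and put $E_i:=E(x^i,t^i)$. We have $E_0=f_\tau(x^0)$ and $E_i\ge f_\tau(x^i)\ge\inf f_\tau$. Summing the bounds of Lemma~\ref{lem_descent} gives $\sum_i\lambda_iD_i\le\frac{16}{15}(M+1)\tau$ and, for all $i$,
\begin{equation}\label{eq_apriori}
	E_i\le\inf f_\tau+(M+1)\tau\,,\qquad E_m\le E_i+\tau\,,\qquad\norm{t^i}_1\le\kl{\tfrac1{15}M+2}\tau\,.
\end{equation}
Call a step \emph{short} if $D<b^2\tau/32$. Since $\lambda D\ge\min\{D,\tau\}/40$, at most $C\beta^{-2}M$ steps are not short.

We now count the short steps in which a fixed index $k$ is violated. In a short step we have $\lambda=1/40$. From \eqref{eq_apriori} and $\inf f_\tau\le\tau_0$ we also get
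\begin{equation*}
	\abs V\le4\norm q_2^2\le\frac{32\norm A^2}{\alpha}\kl{R(x)+D}\le32(M+3)\kappa^2\,.
\end{equation*}
If $k$ is violated, then $k\in V$, and $\abs{q_k-g_k}\ge b\sigma_k/2$ by \eqref{eq_comp}. Hence \eqref{eq_basic} yields
\begin{equation*}
	\tfrac1{32}b^2\min\{w_k,\tau\}\le\tfrac1{16}b^2\sigma_kw_k\le\sigma_kh_k^2\le D<\tfrac1{32}b^2\tau\,.
\end{equation*}
Thus $t_k\le w_k<\tau$, and \eqref{eq_update} gives
\begin{equation*}
	t_k^+\ge\min\Big\{\tau,\ \Big(1+\frac{b^2}{20480}\Big)t_k+\frac{\tau}{32m(M+3)\kappa^2}\Big\}\,.
\end{equation*}
Since $t_k$ never decreases during the stage, this can happen at most $C\beta^{-2}(L+\log m)$ times.

Altogether, at most $C\beta^{-2}s(L+\log m)$ steps either are not short or have a violated index in $S$. Because $\log(\beta^{-2}sL)\le3L$, this number is less than $m$ if $C_0$ is large enough. So there is a short step, starting from some $(x^i,t^i)$, in which no index of $S$ is violated.

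In this step, Lemma~\ref{lem_barrier}(i) and \eqref{eq_apriori} give $\Gamma(x^i)\le6M\tau$. Therefore
\begin{equation*}
	\sum_k\sigma_kw_k\le s\tau+\norm{x^i_{S^c}}_1+\norm{t^i}_1\le8M\tau/\beta\,,\qquad4D\sum_k\sigma_kw_k\le M\tau^2\,.
\end{equation*}
We apply Lemma~\ref{lem_gap} with the vector $u$ of Lemma~\ref{lem_barrier}(iii). Using \eqref{eq_apriori} and $\Delta\le sL\tau$, we obtain
\begin{equation*}
	\Gamma_\tau(x^m)\le\tau+\kl{E_i-f_\tau(u)}+\Gamma_\tau(u)\le\kl{\tfrac1{15}M+\sqrt M+11sL}\tau\le\tfrac1{10}M\tau\,.\qedhere
\end{equation*}
\end{proof}

Combining the stages, we arrive at our main result.

\begin{theorem}\label{thm_main}
There is an absolute constant $C_0$ with the following property. Let $A:\lt\to\lt$ be bounded and linear, let $(S,v)$ be $(\beta,\Delta)$-admissible, let $s\ge\max\{\abs S,1\}$, and let $L$ be given by \eqref{eq_L}. If $m\ge C_0\beta^{-2}sL$, then the output of Algorithm~\ref{alg} after $J$ stages, that is, after $mJ$ linear systems, satisfies
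\begin{equation*}
	\T(\hat x)\le\T(v)+7200\,\alpha\Delta+2^{-J}m\norm{\yd}_2^2\,.
\end{equation*}
\end{theorem}
\begin{proof}
We take $C_0$ from Proposition~\ref{prop_stage}, enlarged if necessary so that $m\ge2M$. If $\Delta>sL\tau_0$, then $f(0)-f(v)\le\tau_0\le\Delta$ and there is nothing to prove. Otherwise, let $j^*\le J-1$ be the last stage whose parameter satisfies $sL\tau\ge\Delta$.

The first stage starts with $\Gamma_{\tau_0}(0)\le\tau_0\le M\tau_0$. Suppose that a stage $j\le j^*$ starts with $\Gamma_\tau\le M\tau$. By Proposition~\ref{prop_stage} and Lemma~\ref{lem_barrier}, its final iterate $x$ satisfies
\begin{equation*}
	\Gamma(x)\le\kl{\tfrac25M+3sL}\tau\le M\tau\,,\qquad\Gamma_{\tau/2}(x)\le\kl{\tfrac14M+2sL}\tau\le M\tau/2\,.
\end{equation*}
The second bound is the hypothesis for the next stage. By induction, stage $j^*$ ends with $f(x)-f(v)\le M2^{-j^*}\tau_0$. If $j^*=J-1$, this is at most $2^{-J}m\tau_0$. If $j^*<J-1$, then $sL2^{-j^*}\tau_0<2\Delta$, and it is at most $7200\,\Delta$. Multiplying by $\alpha$ completes the proof.
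\end{proof}

\begin{remark}
The algorithm does not use $S$, $v$, $\Delta$ or $\norm A$. A bound for $sL$ is not needed either. One can run it for $m=1,2,4,\dots$ with $J=\lceil\log_2(m/\tol)\rceil$ and keep the best output. The accuracies stated below are then reached after the same total number of steps, up to a constant factor.
\end{remark}

\section{Iteration counts for minimization and regularization}\label{sect_counts}

In this section, we apply Theorem~\ref{thm_main} to the three cases of Lemma~\ref{lem_adm}. We always take $m=\lceil C_0\beta^{-2}sL\rceil$ and $J=\lceil\log_2(m/\tol)\rceil$, where $0<\tol\le1$. The first two cases immediately give the following

\begin{corollary}\label{cor_min}
Let $A:\lt\to\lt$ be bounded and linear, let $x^*$ minimize $\T$, and let $s\ge1$. After
\begin{equation*}
	mJ\le C\beta^{-2}sL\log\frac{sL}{\beta\,\tol}
\end{equation*}
steps of Algorithm~\ref{alg}, the following holds.
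\begin{enumerate}[label=(\roman*)]
\item If $\abs{S_\beta}\le s$, then $\T(\hat x)\le\T(x^*)+\tol\norm{\yd}_2^2$.
\item If $x^*$ has at most $s$ nonzero entries, then $\T(\hat x)\le(1+7200\beta)\T(x^*)+\tol\norm{\yd}_2^2$.
\end{enumerate}
\end{corollary}

For $\beta=1/2$, part (i) is the bound \eqref{eq_count}. Part (ii) shows that the support alone governs the work if a fixed relative accuracy suffices.

For the regularization of \eqref{eq_Axy}, the relevant sparsity is that of the exact solution, and no information on $q^*$ is needed.

\begin{corollary}\label{cor_reg}
Let $\xD\in\lo$ solve \eqref{eq_Axy}, let $0<\delta\le\norm{\yd}_2$, and let \eqref{eq_nsp} hold for $S_0$ and $\gamma$. Let $S\supset S_0$ be a set of $s\ge1$ indices with $\|A\xD_{S^c}\|_2\le\delta$. Then Algorithm~\ref{alg} with $\alpha=\delta/\gamma$, $\beta=1/2$ and $\tol=\delta^2/\norm{\yd}_2^2$ returns $\hat x$ with
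\begin{equation*}
	\norm{\hat x-\xD}_1\le C\kl{\|\xD_{S_0^c}\|_1+\gamma\delta}
\end{equation*}
after at most $Cs\log^2\kl{2s(1+\gamma\norm A)\norm{\yd}_2/\delta}$ steps.
\end{corollary}
\begin{proof}
Take $v$ and $\Delta$ from Lemma~\ref{lem_adm}(iii) and put $h:=\hat x-v$. Since $\delta^2\le\alpha\Delta$, Theorem~\ref{thm_main} gives $\T(\hat x)\le\T(v)+C\alpha\Delta$. By \eqref{eq_growth}, this implies $\norm{h_{S_0^c}}_1\le C\Delta$ and $\gamma^2\norm{Ah}_2^2\le C\gamma\delta\Delta\le C\Delta^2$. Now \eqref{eq_nsp} yields $\norm h_1\le C\Delta$, and we also have $\norm{v-\xD}_1\le\Delta$. The number of steps follows from $\kappa=\gamma\norm A\norm{\yd}_2/\delta$.
\end{proof}

The error bound is \eqref{eq_known_rate}, while the ill-posedness constant $\gamma$ enters the number of steps only logarithmically. For example, let $A$ be injective and let $\xD_k$ decay exponentially. Then one can take $S=\{1,\dots,s\}$ with $s=O(\log(1/\delta))$. For every $S_0\subset S$ with $\gamma\le1/\delta$, the bound \eqref{eq_known_rate} is therefore reached in $O(\log^3(1/\delta))$ steps, however severely ill-posed the problem is.

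\section{Lower Bounds}\label{sect_lower}

In this section, we show that the factor $s$ in the above results is unavoidable for deterministic Newton-type methods, and that the usual first-order methods admit no comparable bound.

\subsection{Newton-type methods}

We first specify how a method may access the operator.

\begin{definition}
In one \emph{solve}, a method chooses diagonal operators $\Lambda_1,\Lambda_2$ and a vector $r$. It receives a solution $x$ of
\begin{equation}\label{eq_solve}
	(\Lambda_1+\Lambda_2A^*A)x=r
\end{equation}
together with $Ax$, $A^*x$ and $A^*Ax$, or the information that no solution exists. If there are several solutions, any one may be returned. A \emph{deterministic method} knows $\yd$ and $\alpha$. Its solves and its output are arbitrary functions of these and of the earlier answers.
\end{definition}

The choice $\Lambda_1=I$, $\Lambda_2=0$ gives products with $A$ and $A^*$. After multiplication by $G$, equation \eqref{eq_newton} is a system of the form \eqref{eq_solve} for $d$. The same holds for the Newton and Levenberg--Marquardt systems of \cite{HHR}, and for the usual systems of semismooth Newton, reweighted least squares and interior point methods.

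We build the operator while answering the solves, following the resisting oracle technique of \cite{NemirovskyYudin}. Each nonzero coefficient is hidden in a large block of indices by means of the following lemma, in which $\Pi_K$ denotes the orthogonal projection onto $K$.

\begin{lemma}\label{lem_block}
Let $0<\rho\le1$, $n_1\ge1$ and $n_0\ge1024\,n_1\rho^{-4}$. Let $K\subset\R^{n_0}$ be a subspace of dimension at most $n_1$, and let $\Phi_0=I,\Phi_1,\Phi_2,\Phi_3$ be diagonal matrices. Then there are an index $k$ and vectors $a,a'\in\R^{n_0}$ with $a_k=a_k'=1$, with all other entries at most $\rho$ in modulus, and with
\begin{equation*}
	a\perp K\,,\qquad a'\perp\Phi_l(K+\R a)\quad\text{for }l=0,\dots,3\,.
\end{equation*}
\end{lemma}
\begin{proof}
Let $Z:=\sum_l\Phi_lK$, and let $\xi$ be a vertex of the polytope defined by $\norm\xi_\infty\le1$ and $\xi\perp\Phi_lZ$ for all $l$. As there are at most $16n_1$ equations, at least half of the entries of $\xi$ are $\pm1$. The space $U:=\spann\{\Phi_l\xi:0\le l\le3\}$ is orthogonal to $Z$, and $\sum_k\norm{\Pi_{Z\oplus U}e_k}_2^2\le8n_1$. Replacing $\xi$ by $-\xi$ if necessary, we find $k$ with $\xi_k=1$ and
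\begin{equation*}
	\nu:=\norm{\Pi_{Z\oplus U}e_k}_2\le\sqrt{16n_1/n_0}\le\rho^2/8\,.
\end{equation*}
The vector $\tilde a:=\frac\rho2\xi+e_k-\Pi_Ke_k$ is orthogonal to $K$. Its $k$-th entry is at least $1$, and the others are at most $\rho$ in modulus. We take $a:=\tilde a/\tilde a_k$.

Since the $\Phi_l$ are diagonal and $\xi_k=1$, each element of $Y:=\sum_l\Phi_l(K+\R a)$ has the form $p=p^0+\frac2\rho u_ke_k$, where $p^0\in Z\oplus U$ and $u=\Pi_Up^0$. Both $\abs{p^0_k}$ and $\abs{u_k}$ are at most $\nu\norm{p^0}_2$. Hence $\abs{p_k}\le3\nu\norm{p^0}_2/\rho$ and $\norm p_2\ge\sqrt{1-\nu^2}\norm{p^0}_2\ge\frac34\norm{p^0}_2$. This shows that $\norm{\Pi_Ye_k}_2\le4\nu/\rho\le\rho/2$. The vector $a':=(e_k-\Pi_Ye_k)/(1-\norm{\Pi_Ye_k}_2^2)$ therefore has the required properties.
\end{proof}

Chaining $s$ such blocks, we get the following

\begin{theorem}\label{thm_lower}
For every integer $s\ge2$ there are $n\le Cs^6$ and $y\in\lt$ with $\norm y_2\le1$ such that the following holds for $\yd=y$ and $\alpha=1/(20n)$. For every deterministic method using $p<s$ solves, there are an orthogonal projection $A$ and a set $S$ of $s$ indices with these properties.
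\begin{enumerate}[label=(\roman*)]
\item The sequence $\xD=\one_S$ solves \eqref{eq_Axy}, inequality \eqref{eq_nsp} holds with $S_0=S$ and $\gamma=\sqrt n$, and $S_{1/2}\subset S$.
\item For a suitable choice of correct answers, the output satisfies $\norm{\hat x-\xD}_1\ge s-1-p$. If $p\le s/2-1$, then also $\T(\hat x)\ge\frac54\min\T$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\rho:=1/(8s)$, $n_1:=5s$, $n_0:=1024\,n_1\rho^{-4}$ and $n:=sn_0$. Split $\{1,\dots,n\}$ into blocks $I_1,\dots,I_s$ of size $n_0$. Our operators vanish outside $\R^n$. The remaining equations in \eqref{eq_solve} decouple and carry no information, so we work in $\R^n$.

In round $j$ we use Lemma~\ref{lem_block} to choose an index $k_j\in I_j$ and vectors $a_j,a_j'$ supported in $I_j$. We set $r_1:=a_1$ and $r_j:=a_j-a_{j-1}'$ for $j\ge2$, and let $A_j$ be the orthogonal projection onto $\spann\{r_1,\dots,r_j\}$. We also construct nested subspaces $K_j$ with
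\begin{equation}\label{eq_inv}
	\operatorname{ran}A_j\subset K_j\,,\qquad a_j'\perp K_j\,,\qquad\dim K_j\le5j\,,\qquad r_j\perp K_{j-1}\ \ (j\ge2)\,.
\end{equation}
The first and last of these properties imply that the $r_j$ are mutually orthogonal, and that $A:=A_s$ agrees with $A_j$ on $K_j$.

In round $1$ we apply the lemma with $K=\{0\}$ and $\Phi_l=I$. We put $K_1:=\R a_1$ and $y:=a_1/\norm{a_1}_2^2$. None of this depends on the method.

In round $j=2,\dots,p+1$, the method poses a system \eqref{eq_solve}. Let $\Lambda_1^\dagger$ be the pseudoinverse of $\Lambda_1$ and let $P$ be the projection onto its kernel. Set
\begin{gather*}
	K':=K_{j-1}+\spann\{a_{j-1}',\,\Lambda_1^\dagger r,\,\Lambda_2Pr\}\,,\\
	\Phi_0:=I\,,\qquad\Phi_1:=\Lambda_1^\dagger\Lambda_2\,,\qquad\Phi_2:=P\,,\qquad\Phi_3:=\Lambda_2^2P\,.
\end{gather*}
Apply the lemma to the restrictions of $K'$ and the $\Phi_l$ to $I_j$, and put $U:=K'+\R a_j$. Then $r_j\perp K_{j-1}$ and $\operatorname{ran}A_j\subset U$. As the $\Phi_l$ are diagonal, $a_j'$ is orthogonal to $Y:=\sum_l\Phi_lU$. Let $H:=\Lambda_1+\Lambda_2A_j$ and $x:=H^\dagger r$. We distinguish two cases.

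If $Hx=r$, we answer with $x$ and its images under $A_j$, and set $u:=x$. We have $(I-P)x=\Lambda_1^\dagger(r-\Lambda_2A_jx)$. Since $x$ lies in the range of $H^*=\Lambda_1+A_j\Lambda_2$, we also have $Px\in PU$. Thus $u\in Y$.

If $\zeta:=r-Hx\ne0$, we answer that there is no solution, and set $u:=\Lambda_2\zeta$. This answer is certified by $\Lambda_1\zeta+A_ju=H^*\zeta=0$ and $\spr{\zeta,r}>0$. From $(I-P)\zeta=-\Lambda_1^\dagger A_ju$ and $P\zeta=Pr-P\Lambda_2A_jx$ we again get $u\in Y$.

In both cases, the answer is correct for every orthogonal projection which agrees with $A_j$ on $u$. With $K_j:=U+\R u$, the properties \eqref{eq_inv} hold, and so the answer is correct for $A$.

After round $p+1$ the method returns $\hat x$. In the remaining rounds we apply the lemma with $\Phi_l=I$ to the restriction of $K':=K_{j-1}+\spann\{a_{j-1}',\hat x\}$, and put $K_j:=K'+\R a_j$. Again \eqref{eq_inv} holds, and now $a_j\perp\hat x$.

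Let $S:=\{k_1,\dots,k_s\}$. Then $\spr{r_1,\xD}=1$ and $\spr{r_j,\xD}=0$ for $j\ge2$, so $A\xD=y$. The sums $r_1+\dots+r_j$ form a basis of $\operatorname{ran}A$. The $j$-th sum equals $e_{k_j}$ on $S$, and its other entries are at most $2\rho$ in modulus. Hence an element $q\in\operatorname{ran}A$ can have arbitrary values on $S$, and it satisfies $\norm{q_{S^c}}_\infty\le\frac14\norm{q_S}_\infty$. For $q=q^*$ this gives $S_{1/2}\subset S$. Choosing $q_S=\sgn(h_S)$ and using $\spr{q,h}=\spr{q,Ah}$, we get
\begin{equation}\label{eq_nsp4}
	\norm{h_S}_1\le\tfrac14\norm{h_{S^c}}_1+\sqrt n\norm{Ah}_2\qquad\text{for all }h\in\lo\,.
\end{equation}
This proves (i).

For $j\ge p+2$ we have $\spr{a_j,\xD-\hat x}=1$ and $\norm{a_j}_\infty=1$. So each of these $s-1-p$ blocks contributes at least $1$ to $\norm{\hat x-\xD}_1$. Finally, \eqref{eq_nsp4} implies, for all $h\in\lo$,
\begin{equation}\label{eq_final}
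	\T(\xD+h)-\T(\xD)\ge\norm{Ah}_2^2+\alpha\kl{\tfrac35\norm h_1-2\sqrt n\norm{Ah}_2}\ge\alpha\kl{\tfrac35\norm h_1-\tfrac1{20}}\,.
\end{equation}
If $\norm h_1\ge s/2$, the right-hand side is at least $\alpha s/4=\T(\xD)/4$, which proves (ii).
\end{proof}

For these problems, $\kappa\le20n$, and $\min\T\ge\alpha s/2$ by \eqref{eq_final}. Corollary~\ref{cor_min} therefore gives $\T(\hat x)<\frac54\min\T$ after $O(s\log^2s)$ solves, so the lower bound is matched up to logarithmic factors.

\subsection{First-order methods}

By a \emph{componentwise first-order method} in $\R^n$ we mean a method which starts from $A^*\yd$ and constant vectors, and forms new vectors in two ways. It may multiply an available vector by $A^*A$. It may also apply a function componentwise to several available vectors, where the function is arbitrary but the same for all components. This class contains ISTA, FISTA and gradient descent for the transformed functionals of \cite{HHR}, with constant starting vectors and any step sizes. A variant of the classical tridiagonal example \cite{Nesterov} gives the following

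\begin{proposition}\label{prop_first}
For every $n\ge3$ there is a problem in $\R^n$ with $\abs{S_{1/2}}=1$ and $\kappa\le Cn^{7/2}$ such that every componentwise first-order method using at most $n-2$ products returns $\hat x$ with $\T(\hat x)\ge\frac43\min\T$. Algorithm~\ref{alg} reaches a smaller value in $O(\log^2n)$ steps.
\end{proposition}
\begin{proof}
Define the symmetric matrix $Q$ by $\spr{Qx,x}=x_1^2+\sum_{i=1}^{n-2}(x_{i+1}-x_i)^2$, so that $Qe_n=0$. We have $x_i^2\le n\spr{Qx,x}$ for $i<n$, and $x_n^2\le2\spr{\one,x}^2+2n^3\spr{Qx,x}$. Hence the eigenvalues of $\one\one^T+Q$ are at least $\alpha:=1/(3n^3)$. Let
\begin{equation*}
	A:=\kl{\one\one^T+Q-\tfrac\alpha2I}^{1/2}\,,\qquad\yd:=A^{-1}\one=Ae_n+\tfrac\alpha2A^{-1}e_n\,.
\end{equation*}
Then $x^*=q^*=e_n$. Moreover, $\norm{A^{-1}}^2\le2/\alpha$, $\norm A^2\le n+4$, $\norm{\yd}_2\le2$ and $\alpha\le\min\T\le\frac32\alpha$.

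If a vector is constant on $\{i+1,\dots,n\}$, then its product with $A^*A$ is constant on $\{i+2,\dots,n\}$. Since $A^*\yd=\one$, the output satisfies $\hat x_{n-1}=\hat x_n=:c$. By \eqref{eq_expand},
\begin{equation*}
	\T(\hat x)-\min\T\ge\tfrac\alpha2(c-1)^2+\alpha\abs c\ge\tfrac\alpha2\ge\tfrac13\min\T\,.
\end{equation*}
The last assertion is Corollary~\ref{cor_min}(i) with $s=1$, $\beta=1/2$ and $\tol=\alpha/16$.
\end{proof}

\section{Conclusion}\label{sect_concl}

We have shown that, with componentwise adaptive smoothing, the transformation approach minimizes an $\lo$-Tikhonov functional in a number of linear solves which is nearly linear in the number of nearly active coefficients, for every bounded operator. Up to logarithmic factors, this is optimal in the worst case among deterministic methods based on diagonally weighted systems. It also gives a rigorous sense in which second-order methods are more efficient than thresholding algorithms, as was observed numerically in \cite{HHR}.

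The constants in Algorithm~\ref{alg} were chosen to keep the proofs short, and we have not tested the method numerically. We leave open the optimal dependence on the margin $\beta$, whether the logarithmic factors can be reduced, and whether randomized methods can do with fewer than order $s$ solves.

{\footnotesize
\begin{thebibliography}{99}

\bibitem{BeckTeboulle} A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2:183--202, 2009.

\bibitem{BrediesLorenz} K.~Bredies and D.~A. Lorenz. Linear convergence of iterative soft-thresholding. \emph{J. Fourier Anal. Appl.}, 14:813--837, 2008.

\bibitem{BFH} M.~Burger, J.~Flemming, and B.~Hofmann. Convergence rates in $\ell^1$-regularization if the sparsity assumption fails. \emph{Inverse Problems}, 29:025013, 2013.

\bibitem{CKMST} P.~Christiano, J.~A. Kelner, A.~Madry, D.~A. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In \emph{Proc. STOC}, 2011.

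\bibitem{Clarkson} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 42:488--499, 1995.

\bibitem{DDD} I.~Daubechies, M.~Defrise, and C.~De~Mol. An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. \emph{Comm. Pure Appl. Math.}, 57:1413--1457, 2004.

\bibitem{DonohoTsaig} D.~L. Donoho and Y.~Tsaig. Fast solution of $\ell_1$-norm minimization problems when the solution may be sparse. \emph{IEEE Trans. Inform. Theory}, 54:4789--4812, 2008.

\bibitem{EneVladu} A.~Ene and A.~Vladu. Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. In \emph{Proc. ICML}, 2019.

\bibitem{FlemmingGerth} J.~Flemming and D.~Gerth. Injectivity and weak*-to-weak continuity suffice for convergence rates in $\ell^1$-regularization. \emph{J. Inverse Ill-Posed Probl.}, 26:85--94, 2018.

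\bibitem{GriesseLorenz} R.~Griesse and D.~A. Lorenz. A semismooth Newton method for Tikhonov functionals with sparsity constraints. \emph{Inverse Problems}, 24:035007, 2008.

\bibitem{HansRaasch} E.~Hans and T.~Raasch. Global convergence of damped semismooth Newton methods for $\ell_1$ Tikhonov regularization. \emph{Inverse Problems}, 31:025005, 2015.

\bibitem{HHR} F.~Hinterer, S.~Hubmer, and R.~Ramlau. A note on the minimization of a Tikhonov functional with $\ell^1$-penalty. arXiv:2001.02991, 2020.

\bibitem{KMS} C.~K\"ummerle, C.~Mayrink Verdun, and D.~St\"oger. Iteratively reweighted least squares for basis pursuit with global linear convergence rate. In \emph{Proc. NeurIPS}, 2021.

\bibitem{LeeSidford} Y.~T. Lee and A.~Sidford. Solving linear programs with sqrt(rank) linear system solves. arXiv:1910.08033, 2019.

\bibitem{MairalYu} J.~Mairal and B.~Yu. Complexity analysis of the Lasso regularization path. In \emph{Proc. ICML}, 2012.

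\bibitem{MWP} D.~Mart\'inez-Rubio, E.~Wirth, and S.~Pokutta. Accelerated and sparse algorithms for approximate personalized PageRank and beyond. In \emph{Proc. COLT}, 2023.

\bibitem{NemirovskyYudin} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{NesterovNemirovskii} Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem{NghiaVoVu} T.~T.~A. Nghia, N.~V. Vo, and K.~V.~H. Vu. A globally convergent Newton method with effective sets for convex composite optimization. arXiv:2610.31992, 2026.

\bibitem{Polyak} R.~Polyak. Modified barrier functions (theory and methods). \emph{Math. Program.}, 54:177--222, 1992.

\bibitem{RamlauZarzer} R.~Ramlau and C.~A. Zarzer. On the minimization of a Tikhonov functional with a non-convex sparsity constraint. \emph{Electron. Trans. Numer. Anal.}, 39:476--507, 2012.

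\bibitem{Vladu} A.~Vladu. Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices. arXiv:2504.20619, 2025.

\bibitem{XiaoZhang} L.~Xiao and T.~Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. \emph{SIAM J. Optim.}, 23:1062--1091, 2013.

\bibitem{Zarzer} C.~A. Zarzer. On Tikhonov regularization with non-convex sparsity constraints. \emph{Inverse Problems}, 25:025006, 2009.

\end{thebibliography}
}

\end{document}
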